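\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\cB}{\overline{B}}

\DeclareMathOperator{\las}{las}
\DeclareMathOperator{\void}{void}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Empty balls and linear programming bounds for covering numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
  We introduce a hierarchy of linear programming bounds for the
  covering number $\Ncal$ of a compact metric space. Its $t$-th step
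  uses $t$ centers and $t$ balls containing no other center. It needs
  no assumption on the separation of optimal coverings.

  If the space satisfies a doubling condition with exponent $n>1$,
  then the $t$-th step has relative error $O(t^{-1/(n-1)})$, uniformly
  in the radius, and $O(\Ncal^{1-1/n})$ steps give the exact value.
  For integer $n$, both exponents are optimal in this class of spaces.

  In the limit of small caps on the $n$-sphere we obtain bounds which
  converge to the covering density of $\R^n$. Step $n+2$ is at least
  the Coxeter--Few--Rogers bound, and for $2\le t\le n+2$ step $t$ is
  of order $t$ times the volume bound, uniformly in $n$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $(X,d)$ be a compact metric space and let $r>0$. A finite set
$Z\subseteq X$ is a \emph{covering} if it meets every closed ball
$\cB(z,r)$. The least size of a covering is the \emph{covering number}
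$\Ncal(X,r)$. On the unit sphere $S^n$, with its invariant probability
measure $\omega$, we have the \emph{volume bound}
$\Ncal(S^n,r)\ge 1/\omega_r$, where $\omega_r=\omega(\cB(z,r))$. It is
classical, see \cite{Gruber}, that
\begin{equation}\label{eq:theta}
  \lim_{r\to 0}\omega_r\,\Ncal(S^n,r)=\theta_n,
\end{equation}
the least density of a covering of $\R^n$ by unit balls.

\medskip

For packing problems, the hierarchy of de Laat and Vallentin
\cite{deLaat-Vallentin} is strong already in its first steps. Cohn and
Salmon \cite{Cohn-Salmon} showed that its Euclidean limits converge to
the packing density.

Riener, Rolfes, and Vallentin \cite{RRV} constructed a counterpart for
covering; see Gijswijt and Polak \cite{Gijswijt-Polak} for related
bounds on covering codes. Their hierarchy requires an $\varepsilon>0$
for which some optimal covering is known to be a packing of
$\varepsilon$-balls. On homogeneous spaces its first step is the volume
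bound. They prove exactness at a step equal to the
$\varepsilon$-packing number, which is at least $\Ncal(X,r)$. This
leaves open whether a step of bounded order can give a good bound when
the number of balls is large and $\varepsilon$ is unknown.

\medskip

We show that this is possible after a change of variables. In addition
to the information that certain points are centers, we use the
information that certain balls contain no other center. With $t$ points
and $t$ balls we get a linear programming bound
$\void_t(X,r)\le\Ncal(X,r)$ which involves no $\varepsilon$. For finite
$X$ the program has size $|X|^{O(t)}$.

Call a set \emph{$s$-separated} if its pairwise distances exceed $s$.
We say that $X$ is an \emph{$(n,\Gamma)$-space} if, for all
$0<s\le s'$, every $s$-separated subset of a closed ball of radius $s'$
has at most $\Gamma(s'/s)^n$ points. Compact Riemannian $n$-manifolds
and compact subsets of $n$-dimensional normed spaces are examples. Our
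main result, Theorem~\ref{thm:main}, says that in an $(n,\Gamma)$-space
with $n>1$,
\[
\begin{aligned}
  \void_t(X,r)&\ge\bigl(1-Ct^{-1/(n-1)}\bigr)\,\Ncal(X,r)
  &&\text{for all $t$ and $r$,}\\
  \void_t(X,r)&=\Ncal(X,r)
  &&\text{if } t\ge C\,\Ncal(X,r)^{1-1/n},
\end{aligned}
\]
where $C$ depends only on $n$ and $\Gamma$. For integer $n$ both
exponents are best possible (Theorem~\ref{thm:sharp}). The examples
showing this are finite metric spaces, so convergence on a particular
space may be faster.

It follows that for $n\ge2$ the numbers
\[
  \theta_{n,t}=\liminf_{r\to0}\,\omega_r\void_t(S^n,r)
\]
converge to $\theta_n$ as $t\to\infty$. Low steps are useful in all
these dimensions (Theorem~\ref{thm:euclid}). Step $4$ is exact in the
plane, and step $n+2$ is at least the simplex bound of Coxeter, Few,
and Rogers \cite{CFR}. With an absolute constant $c>0$,
\[
  ct\le\theta_{n,t}\le t-1\qquad\text{for } 2\le t\le n+2.
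\]
We do not compute new numerical bounds for $\theta_n$ here.

\medskip

Several ingredients come from combinatorial optimization. Bienstock and
Zuckerberg \cite{Bienstock-Zuckerberg} strengthened lift-and-project
relaxations of finite set covering problems by variables for long
conjunctions; see also Mastrolilli \cite{Mastrolilli}. This is the
closest precedent for our definition, and the lower bound in
Theorem~\ref{thm:basic} is an analog of their result on inequalities of
bounded pitch. We use the link between treewidth and exactness of local
relaxations \cite{Wainwright-Jordan}. Cutting space into pieces, and
the exponent $1-1/n$, are familiar from covering algorithms
\cite{Hochbaum-Maass, Agarwal-Procopiuc}. Our examples combine the
parity constructions of Grigoriev \cite{Grigoriev} and Schoenebeck
\cite{Schoenebeck} with a wiring in a grid, as in \cite{deBerg}.

\medskip

In Section~\ref{sec:lasserre} we explain why one cannot simply let
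$\varepsilon$ tend to zero in the hierarchy of \cite{RRV}. We define
the new hierarchy in Section~\ref{sec:hierarchy}, prove the main
theorem in Section~\ref{sec:convergence}, and show its optimality in
Section~\ref{sec:sharp}. Section~\ref{sec:sphere} treats the sphere and
Euclidean space.

\section{The Lasserre hierarchy and the separation parameter}
\label{sec:lasserre}

A \emph{fractional covering} is a finitely supported measure $x\ge0$ on
$X$ with $x(\cB(z,r))\ge1$ for all $z$. Let $\Ncal^*(X,r)$ be the
infimum of their total masses. Partition $S^n$ into pieces of diameter
at most $\eta<r$, and put the measure of each piece, divided by
$\omega_{r-\eta}$, on one of its points. As $\eta\to0$ this gives
fractional coverings whose atoms tend to zero and whose mass tends to
$1/\omega_r$. So $\Ncal^*(S^n,r)\le1/\omega_r$.

We need only one fact about the $t$-th step $\las^\gamma_t$ of
\cite{RRV}, which is a minimization problem. Let $Z$ be a random subset
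of a finite $\varepsilon$-packing $Y$. The moments of $Z$ form a
feasible solution, of value $\E|Z|$, provided that
\begin{equation}\label{eq:localizing}
  \E\bigl[(|Z\cap\cB(z,r)|-1)\,f(Z)^2\bigr]\ge0
\end{equation}
for all $z\in X$ and all polynomials $f$ of degree less than $t$ in the
indicators $\mathbf 1[y\in Z]$.

The following proposition is motivation only and is not used later.

\begin{proposition}
  For $X=S^n$ and fixed $r$ and $t$ we have
  $\limsup_{\varepsilon\to0}\las^\gamma_t\le1/\omega_r$.
\end{proposition}

\begin{proof}
  Fix $\delta>0$ and take $M_1<\dots<M_t$ with $M_1$ and all ratios
  $M_{j+1}/M_j$ large. Lagrange interpolation gives
  $g(0)=\sum_j\ell_jg(M_j)$ for all polynomials $g$ of degree less than
  $t$, with $\sum_j|\ell_j|\le1+\delta$. Take a fractional covering $x$
  of mass at most $(1+\delta)/\omega_r$ with atoms smaller than
  $1/M_t$. Its support $Y$ is an $\varepsilon$-packing for small
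  $\varepsilon$.

  Let $\E_M$ refer to selecting each $y\in Y$ independently with
  probability $p_y=Mx(y)$. Write $B=\cB(z,r)$ and $\mu=Mx(B)\ge M$. If
  $f_S$ are the coefficients of $f$ in the orthonormal product basis,
  then
  \[
    \E_M\bigl[(|Z\cap B|-\mu)f^2\bigr]
    =\sum_S\sum_{y\in S\cap B}
    \Bigl(2\sqrt{p_y(1-p_y)}\,f_Sf_{S\setminus\{y\}}+(1-2p_y)f_S^2\Bigr).
  \]
  By Cauchy--Schwarz this is at least $-(2\sqrt{t\mu}+t)\,\E_Mf^2$.
  Hence, for $M\in\{M_1,\dots,M_t\}$,
  \[
    \E_M\bigl[(|Z\cap B|-1)f^2\bigr]\ge\frac{M}{1+\delta}\,g(M)^2,
    \qquad\text{where } g(M)=\E_Mf.
  \]
  Here $g$ is a polynomial of degree less than $t$ with
  $g(0)=f(\emptyset)$. Now use $M_j$ with probability
  $(1+\delta)^2|\ell_j|/M_j$, and otherwise let $Z=\emptyset$. The left
  side of \eqref{eq:localizing} is at least
  $(1+\delta)\sum_j|\ell_j|g(M_j)^2-g(0)^2\ge0$, and
  $\E|Z|\le(1+\delta)^4/\omega_r$.
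\end{proof}

\section{LP hierarchy for geometric covering problems}
\label{sec:hierarchy}

\subsection{Patterns and certificates}

Fix a linear order $<$ on $X$; it serves only to break ties. For
$z\in X$ let $\prec_z$ order the points by their distance from $z$, and
by $<$ when the distances agree. By a \emph{ball} we mean a closed
ball, a set
\[
  B_z(y)=\{y'\in X: y'\prec_z y\},
\]
or a set lying between an open ball and its topological closure. A
finite space has $O(|X|^2)$ balls.

A \emph{pattern of order $t$} is a pair $(S,U)$, where $S\subseteq X$
has at most $t$ points and $U$ is a union of at most $t$ balls. It
defines a function of finite sets $Z\subseteq X$,
\[
  m_{S,U}(Z)=\mathbf 1[\,S\subseteq Z\text{ and }Z\cap U\subseteq S\,].
\]
The pattern is \emph{forbidden} if $U\setminus S$ contains some
$\cB(z,r)$. In that case $m_{S,U}$ vanishes on all coverings.

Let $\Kcal_t$ be the convex cone of all functions
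\[
  \sum_{(S,U)\text{ of order }t}a(S,U)\,m_{S,U},
  \qquad a(S,U)\ge0\text{ unless $(S,U)$ is forbidden,}
\]
where for each $S$ only finitely many coefficients are nonzero. The sum
is then finite at every $Z$. Let $\overline{\Kcal}_t$ consist of the
averages $Z\mapsto\int F_\xi(Z)\,d\nu(\xi)$, where $\nu$ is a
probability measure, $F_\xi\in\Kcal_t$, and the integral exists for
every $Z$.

\begin{definition}
  For $t=1,2,\dots$ the $t$-th step of the \emph{void hierarchy} is
  \[
    \void_t(X,r)=\sup\bigl\{\eta\in\R:
    \text{the function $|Z|-\eta$ lies in }\overline{\Kcal}_t\bigr\}.
  \]
\end{definition}

Members of $\overline{\Kcal}_t$ are nonnegative on coverings, and
$|Z|=\sum_ym_{\{y\},\emptyset}(Z)$. Therefore
\[
  0\le\void_1(X,r)\le\void_2(X,r)\le\dots\le\Ncal(X,r).
\]

If $X$ is finite, then $\Kcal_t=\overline{\Kcal}_t$ is polyhedral and
$\void_t$ is a linear program of size $|X|^{O(t)}$. Indeed, a linear
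combination of the $m_{S,U}$ vanishes if and only if it is orthogonal
to all of them with respect to the uniform probability measure on the
subsets of $X$. Each inner product is the measure of an explicit
subcube, or zero.

\subsection{Query procedures}

We obtain members of $\Kcal_t$ by exploring an unknown finite set $Z$.
Start with $S=U=\emptyset$. A \emph{query} $(z,s)$ asks for the
$\prec_z$-first point $y$ of $(Z\setminus S)\cap\cB(z,s)$. If it
exists, we add $y$ to $S$ and $B_z(y)$ to $U$. Otherwise we add
$\cB(z,s)$ to $U$. A \emph{procedure} chooses its next query, or stops,
as a function of the answers so far.

\begin{lemma}\label{lem:query}
  Consider a procedure which makes at most $t$ queries.
  \begin{enumerate}
  \item[(a)] A function of the answers which is nonnegative whenever
    the final pattern $(S,U)$ is not forbidden belongs to $\Kcal_t$.
  \item[(b)] For every $A\subseteq X$, the function
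    $|(Z\setminus S)\cap A|$ belongs to $\Kcal_{t+1}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Fix a sequence of answers produced by some set $Z_0$, with final
  pattern $(S,U)$. Let $B_i$ be the ball added by the $i$-th query, and
  let $S_{i-1}$ be the set of points found before it. A set $Z$
  produces the same answers if and only if $S\subseteq Z$ and
  $Z\cap B_i\subseteq S_{i-1}$ for all $i$. As
  $S\cap B_i\subseteq Z_0\cap B_i\subseteq S_{i-1}$, this is equivalent
  to $m_{S,U}(Z)=1$. In particular $S$ itself produces these answers,
  so $S$ determines them. This proves (a). The function in (b) is the
  sum of $m_{S\cup\{y\},U}$ over all final patterns $(S,U)$ and all
  $y\in A\setminus(S\cup U)$.
\end{proof}

The hierarchy is exact at step $\Ncal(X,r)+1$ on every space, and its
gain over the fractional bound is at most linear in $t$.

\begin{theorem}\label{thm:basic}
  For every compact metric space $X$ and every $t\ge2$,
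  \[
    \min\{t-1,\Ncal(X,r)\}\le\void_t(X,r)\le(t-1)\,\Ncal^*(X,r).
  \]
  Moreover, $\void_2(S^n,r)=1/\omega_r$.
\end{theorem}

\begin{proof}
  While $|S|<t-1$ and $S$ is not a covering, pick $z$ with
  $\cB(z,r)\cap S=\emptyset$ and query $(z,r)$. If no point is found,
  stop; the pattern is then forbidden. Otherwise we end with
  $|S|\ge\eta=\min\{t-1,\Ncal(X,r)\}$. By Lemma~\ref{lem:query},
  $|Z|-\eta=|Z\setminus S|+(|S|-\eta)$ lies in $\Kcal_t$.

  For the upper bound we use a capacity which is alternating of order
  $t$ in the sense of Choquet \cite{Choquet}. Let $x$ be a fractional
  covering with support $Y$. The functions
  $v_A(Z)=\mathbf 1[Z\cap A=\emptyset]$, for $A\subseteq Y$, form a
  basis of the functions of $Z\subseteq Y$. Define a linear functional
  by
  \[
    \Lambda(v_A)=\phi(x(A)),\qquad\phi(s)=(1-s)_+^{t-1}.
  \]
  For $S\subseteq Y$ and $A=(U\cap Y)\setminus S$ we get
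  \[
    \Lambda(m_{S,U})=\sum_{S'\subseteq S}(-1)^{|S'|}\phi\bigl(x(A)+x(S')\bigr).
  \]
  This iterated difference is nonnegative for $|S|\le t$, since $\phi$
  is continuous and $(-1)^j\phi^{(j)}$ is a nonnegative measure for
  $j\le t$. It is zero for forbidden patterns, since then $x(A)\ge1$.
  As $\Lambda$ is a finite combination of evaluations, it commutes with
  averages. So $\Lambda\ge0$ on $\overline{\Kcal}_t$. As
  $\Lambda(1)=1$,
  \[
    \void_t(X,r)\le\Lambda(|Z|)=\sum_{y\in Y}\bigl(1-\phi(x(y))\bigr)\le(t-1)\,x(Y).
  \]

  Finally, the single query $(z,r)$ shows
  $|Z\cap\cB(z,r)|-1\in\Kcal_2$. Averaging over $z\in S^n$ gives
  $\void_2(S^n,r)\ge1/\omega_r$, and the upper bound gives equality.
\end{proof}

\section{Convergence in bounded dimension}
\label{sec:convergence}

\begin{theorem}\label{thm:main}
  For all real $n>1$ and $\Gamma\ge1$ there is a constant $C$ such that
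  for every compact $(n,\Gamma)$-space $X$, every $r>0$, and every
  $t\ge1$,
  \[
    \void_t(X,r)\ge\bigl(1-Ct^{-1/(n-1)}\bigr)\,\Ncal(X,r).
  \]
  If $t\ge C\,\Ncal(X,r)^{1-1/n}$, then $\void_t(X,r)=\Ncal(X,r)$.
\end{theorem}

We prepare the proof with three lemmas. In this section all implied
constants depend only on $n$ and $\Gamma$, and $\Ncal=\Ncal(X,r)$.

Let $V$ be a maximal $r$-separated subset of $X$. It is a covering, and
$|V|\le\Gamma\Ncal$. Partition $X$ into cells $X_v\subseteq\cB(v,r)$,
for $v\in V$. Put $q=\lceil4^n\Gamma\rceil$. A \emph{state} at $v$ is a
subset of $\cB(v,2r)$ with at most $q$ points. It is \emph{crowded} if
it has exactly $q$ points. It is \emph{admissible} if it is crowded or
if the $r$-balls around its points cover $X_v$. For example, $\{v\}$ is
admissible. A finite set $Z$ has the state $Z_v$, consisting of the
$\prec_v$-first $q$ points of $Z\cap\cB(v,2r)$, or of all of them if
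there are fewer.

\medskip

The hierarchy contains every inequality about few admissible states.

\begin{lemma}\label{lem:local}
  Let $A\subseteq V$ be nonempty. A function of $(Z_v)_{v\in A}$ which
  is nonnegative whenever all these states are admissible belongs to
  $\Kcal_{q|A|}$.
\end{lemma}

\begin{proof}
  Make the query $(v,2r)$ exactly $q$ times for each $v\in A$. The
  answers determine the states. If $Z_v$ is not admissible, then it is
  not crowded, so $\cB(v,2r)\subseteq U$. Also there is $z\in X_v$ for
  which $\cB(z,r)\subseteq\cB(v,2r)$ misses $Z$. So the final pattern
  is forbidden, and Lemma~\ref{lem:query}(a) applies.
\end{proof}

Admissible states need not form a covering, but they contain as many
points as one. This observation replaces the separation assumption.

\begin{lemma}\label{lem:repair}
  If $A\subseteq V$ and $\sigma_v$ is an admissible state at $v$ for
  every $v\in A$, then
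  $\bigl|\bigcup_{v\in A}\sigma_v\bigr|\ge\Ncal-|V\setminus A|$.
\end{lemma}

\begin{proof}
  Setting $\sigma_v=\{v\}$ for $v\notin A$, we may assume $A=V$. Let
  $Y=\bigcup_v\sigma_v$. Let $W$ be a maximal $4r$-separated set of
  points $w\in V$ with $\sigma_w$ crowded. Remove from $Y$ all points
  in the disjoint balls $\cB(w,2r)$, $w\in W$, and then add the sets
  $V\cap\cB(w,4r)$. For each $w$ we remove at least $q$ points and add
  at most $q$.

  The new set is a covering. Indeed, let $z\in X_v$. If $\sigma_v$ is
  crowded, then $v$ was added, by the maximality of $W$. Otherwise some
  $y\in\sigma_v$ covers $z$. If $y$ was removed because of $w$, then
  $d(v,w)\le d(v,z)+d(z,y)+d(y,w)\le4r$, and again $v$ was added.
\end{proof}

Subsets of $V$ have small separators. The argument is standard; compare
\cite{Har-Peled}.

\begin{lemma}\label{lem:separator}
  Put $c=1/(2\cdot4^n\Gamma)$. Every $A\subseteq V$ has a partition
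  into sets $A_1$, $A_2$, $R$ with $|A_1|,|A_2|\le(1-c)|A|$ and
  $|R|=O(|A|^{1-1/n})$, such that all distances between $A_1$ and $A_2$
  exceed $8r$.
\end{lemma}

\begin{proof}
  If $|A|$ is below a suitable constant, take $R=A$. Otherwise let
  $\cB(a,\rho)$ be a smallest ball with center in $A$ which contains at
  least $c|A|$ points of $A$. Then $\rho\ge r(c|A|/\Gamma)^{1/n}\ge8r$.
  The set $A\cap\cB(a,2\rho)$ is covered by at most $4^n\Gamma$ closed
  balls of radius $\rho/2$ with centers in $A$, so it has at most
  $|A|/2$ points. Between the radii $\rho$ and $2\rho$ there are
  $\lfloor\rho/8r\rfloor$ disjoint shells $\{y:s<d(a,y)\le s+8r\}$. One
  of them contains $O(|A|^{1-1/n})$ points of $A$. Let $R$ consist of
  these, and let $A_1$ and $A_2$ be the parts inside and outside the
  shell.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Apply Lemma~\ref{lem:separator} to $V$, and recursively to the two
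  parts. We obtain a binary tree of subsets whose separators partition
  $V$. The sizes of the subsets decrease geometrically along each
  branch.

  Fix $m\ge1$ and delete the separators of all subsets of size greater
  than $m$. Let $A\subseteq V$ be what remains. Charge the separator of
  a subset of size $m'>m$ evenly to the elements of that subset, so
  that each pays $O((m')^{-1/n})$. Summing a geometric series gives
  \begin{equation}\label{eq:deleted}
    |V\setminus A|=O(m^{-1/n}\Ncal),
    \qquad\text{and } A=V\text{ if } m\ge\Gamma\Ncal.
  \end{equation}
  The remaining separators on any one branch have $O(m^{1-1/n})$ points
  in total; here we use $n>1$.

  For states $\sigma=(\sigma_v)_{v\in A}$ put
  $f(\sigma)=|\bigcup_v\sigma_v|$. Let $\eta$ be the minimum of $f$
  over all admissible families, and write $f(Z)$ for the value at
  $\sigma_v=Z_v$. We show that $|Z|-f(Z)$ and $f(Z)-\eta$ both lie in
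  $\Kcal_t$ for some $t=O(m^{1-1/n})$.

  For the first function, let $Y_u$ be the union of the $Z_v$ with
  $v\in A$ and $d(u,v)\le3r$. No other $Z_v$ meets $X_u$, so
  \[
    |Z|-f(Z)=\sum_{u\in V}|(Z\setminus Y_u)\cap X_u|.
  \]
  A procedure with $O(1)$ queries determines $Y_u$ and finds a set
  $S\supseteq Y_u$. The term for $u$ equals
  $|(Z\setminus S)\cap X_u|+|(S\setminus Y_u)\cap X_u|$, and
  Lemma~\ref{lem:query} applies to both summands.

  For the second function we use dynamic programming. Write
  \[
    f(\sigma)=\sum_{v\in A}\Bigl|\sigma_v\setminus\bigcup_{w\in A,\ w<v,\ d(v,w)\le4r}\sigma_w\Bigr|.
  \]
  The indices of the states occurring in one term have pairwise
  distances at most $8r$, so they lie on one branch. We eliminate the
  states one at a time, from the leaves upwards. When it is the turn of
  $v$, let $g_v$ be the sum of the current terms involving $\sigma_v$.
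  Replace these terms by the single term
  \[
    g_v'=\min\{g_v:\sigma_v\text{ admissible}\},
  \]
  which is a function of the other states. The minimum exists, as all
  values are nonnegative integers. Everything below $v$ in the tree has
  already been eliminated, so $g_v$ and $g_v'$ involve only states on
  the path from $v$ to the root. In particular each term stays on one
  branch. At the end the constant $\eta$ remains, and we have the
  identity
  \[
    f-\eta=\sum_{v\in A}(g_v-g_v')
  \]
  for all families of states, admissible or not. Each summand depends
  on $O(m^{1-1/n})$ states and is nonnegative if $\sigma_v$ is
  admissible. So Lemma~\ref{lem:local} applies.

  Thus $\void_t(X,r)\ge\eta$ for all $t\ge C_1m^{1-1/n}$, where
  $C_1=C_1(n,\Gamma)$, and $\eta\ge\Ncal-|V\setminus A|$ by
  Lemma~\ref{lem:repair}. Now use \eqref{eq:deleted} with
  $m=(t/C_1)^{n/(n-1)}$ and with $m=\Gamma\Ncal$. For $t<C_1$ the first
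  claim is trivial if $C$ is large.
\end{proof}

These guarantees are also attained by finite linear programs. Let
$Y\subseteq X$ be a finite covering of radius $\delta$. It is again an
$(n,\Gamma)$-space, and
\[
  \Ncal(X,r+2\delta)\le\Ncal(Y,r+\delta)\le\Ncal(X,r).
\]
So $\void_t(Y,r+\delta)$ is a valid lower bound for $\Ncal(X,r)$ for
\emph{every} $\delta$. By compactness the three covering numbers agree
for small $\delta$. The step needed in Theorem~\ref{thm:main} does not
depend on $\delta$.

\section{Optimality of the exponents}
\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
  For every integer $n\ge2$ there are $\Gamma,c>0$ such that for every
  $t\ge1$ some finite $(n,\Gamma)$-space $X$ satisfies
  \[
    \void_t(X,1)\le\bigl(1-ct^{-1/(n-1)}\bigr)\,\Ncal(X,1)
    \qquad\text{and}\qquad t\ge c\,\Ncal(X,1)^{1-1/n}.
  \]
\end{theorem}

In this section constants depend only on $n$. Let $L$ be a large
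integer and $M=L^{n-1}$.

\subsection{A linear system}

We take $M$ linear equations over $\F_2$ in $N=\lfloor M/2\rfloor$
variables. The left side of each equation is the sum of eight
\emph{slots}, each holding a variable. The right sides $b\in\F_2^M$ are
chosen later. For a set $W$ of equations, let $b(W)$ be the sum of its
right sides, and let $\partial W$ be the set of variables which occupy
an odd number of its slots. For an absolute $\gamma>0$ we can arrange
that
\begin{equation}\label{eq:expansion}
  |\partial W|\ge4|W|\qquad\text{whenever }|W|\le\gamma M.
\end{equation}
Indeed, fill the slots independently and uniformly. The probability
that some $k$ equations contain at most $6k$ distinct variables is at
most $\binom Mk2^{8k}(8k/N)^{2k}\le(C_0k/M)^k$. The sum over
$1\le k\le\gamma M$ is less than $1$ for small $\gamma$. And if $8k$
slots hold more than $6k$ variables, then at least $4k$ of these occur
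exactly once.

\subsection{The metric space}

For each variable, list its slots and join consecutive ones by a
directed \emph{wire}. Each equation is the tail of at most eight wires
and the head of at most eight. By K\H{o}nig's edge coloring theorem the
wires split into eight partial permutations of the equations.

Identify the equations with the points of the grid $[L]^{n-1}$. Every
permutation of this grid is a product of $T=2nL$ permutations, each of
which swaps some disjoint pairs of neighbors \cite{ACG}. Using the last
coordinate as time, we can therefore lay out the wires as paths of
length $T$ in the set of \emph{positions}
$P=[L]^{n-1}\times\mathbb Z/T\mathbb Z$. They begin and end at their
equations in layer $0$, consecutive positions have
$\ell_\infty$-distance $1$, and each position outside layer $0$ is on
at most eight paths.

We define a graph $H$. A \emph{block} is a clique consisting of one
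\emph{guard} and some \emph{labels}.
\begin{itemize}
\item Each equation gets a block. Its labels are the $2^7$ ways of
  giving values to its slots so that the equation holds.
\item Each inner position of each wire gets a block with labels $0,1$.
\item Each position gets one more block, without labels.
\item For two consecutive blocks on a wire we add two \emph{checks}
  $c_0,c_1$ at the position of the first block. We join $c_i$ to the
  labels of the first block which give the wire the value $i$, and to
  the labels of the second block which give it the value $1-i$. At the
  ends of a wire this refers to the value of the corresponding slot.
\end{itemize}
If one point is chosen from each of two consecutive blocks, then both
checks have a chosen neighbor exactly when the two points are labels
giving the wire the same value.

Let $X$ be the vertex set of $H$. Give the edges of $H$ length $1$. Add
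an edge of length $2$ between any two points whose positions have
$\ell_\infty$-distance at most $1$, and take the shortest path metric.
The closed balls of radius $1$ are the closed neighborhoods in $H$.
Each position carries at least one and at most $O(1)$ points. Points
whose positions have $\ell_\infty$-distance $s$ are at distance between
$s$ and $2s+2$. Hence $X$ is an $(n,\Gamma)$-space with $\Gamma=O(1)$,
and $|X|=O(L^n)$. Let $N_0$ be the number of blocks.

\subsection{The gap}

For a suitable right side, a covering needs many more points than there
are blocks.

\begin{lemma}\label{lem:sound}
  There is a constant $c_1>0$ such that $\Ncal(X,1)>N_0+c_1M$ for some
  choice of $b$.
\end{lemma}

\begin{proof}
  Suppose that $Z$ is a covering with $|Z|\le N_0+c_1M$. Because of the
  guards, $Z$ meets every block. So the checks in $Z$ and the blocks
  containing several points of $Z$ number at most $c_1M$ together. Each
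  of them belongs to at most $16$ wires. On every other wire, $Z$
  selects one label in each block, and these give the wire the same
  value. Choose an arbitrary label for each equation where $Z$ does not
  select a unique one.

  We obtain values for all slots which satisfy all equations and
  disagree on at most $16c_1M$ wires. These values determine $b$. They
  are in turn determined by the value in the first slot of each
  variable and by the set of disagreeing wires. So the number of such
  $b$ is at most $2^{M/2}\sum_{j\le16c_1M}\binom{8M}{j}$, which is less
  than $2^M$ for small $c_1$.
\end{proof}

The hierarchy does not detect these additional points.

\begin{lemma}\label{lem:complete}
  There is a constant $c_2>0$ such that $\void_t(X,1)\le N_0$ for all
  $b$ and all $1\le t\le c_2M$.
\end{lemma}

\begin{proof}
  Call a set $W$ of equations \emph{small} if $|W|\le\gamma M/2$. By
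  \eqref{eq:expansion}, $\partial$ is injective on small sets. With
  $\chi_I(x)=(-1)^{\sum_{j\in I}x_j}$, define a linear functional on
  the real functions on $\F_2^N$ by
  \[
    \Lambda(\chi_I)=
    \begin{cases}
      (-1)^{b(W)}&\text{if $I=\partial W$ with $W$ small,}\\
      0&\text{otherwise.}
    \end{cases}
  \]
  Let $J$ be a set of at most $2\gamma M$ variables. By
  \eqref{eq:expansion}, the small sets $W$ with $\partial W\subseteq J$
  form a group under symmetric difference. The corresponding equations
  $\sum_{j\in\partial W}x_j=b(W)$ are therefore consistent. On
  functions of the variables in $J$, the functional $\Lambda$ is the
  average over their solutions. These solutions satisfy every equation
  of our system whose variables lie in $J$.

  For $x\in\F_2^N$ let $Z(x)$ contain from each block the label given
  by $x$, or the guard if there is no such label. Then $|Z(x)|=N_0$. It
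  suffices to show, for every pattern of order $t$, that
  $\Lambda(m_{S,U}(Z(\cdot)))\ge0$, with equality for forbidden
  patterns.

  If $U$ contains more than $t$ blocks, then $m_{S,U}(Z(x))=0$ for all
  $x$. Otherwise we claim that $U$ meets only $O(t)$ blocks. Each of
  its balls $B$ satisfies $\cB(z,s-1)\subseteq B\subseteq\cB(z,s)$ for
  some $z$ and $s$. Let $y\in B$ with $d(y,z)>4$. Moving a distance $3$
  or $4$ towards $z$, we reach a point $y'$ with $d(z,y')\le s-3$. Some
  block lies in $\cB(y',2)\subseteq B$. So every point of $U$ is within
  distance $6$ of one of at most $t$ centers or of one of at most $t$
  blocks. This proves the claim.

  Let $J$ consist of the variables of the blocks meeting $S\cup U$.
  Then $|J|=O(t)$, so $|J|\le2\gamma M$ for small $c_2$. As
  $m_{S,U}(Z(x))$ depends only on these variables, its value under
  $\Lambda$ is an average of nonnegative numbers.

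  Suppose finally that $\cB(z,1)\subseteq U\setminus S$, and let $x$ be
  one of the solutions over which we average. If $z$ lies in a block,
  then $\cB(z,1)$ contains this block. If $z$ is a check, then its two
  blocks meet $U$, so $Z(x)$ selects agreeing labels in them. In both
  cases $Z(x)$ meets $\cB(z,1)$, and $m_{S,U}(Z(x))=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
  Take $L=\lceil C_2t^{1/(n-1)}\rceil$ with $C_2$ large. By
  Lemmas~\ref{lem:sound} and~\ref{lem:complete} we have
  $\Ncal(X,1)-\void_t(X,1)\ge c_1L^{n-1}$, while $\Ncal(X,1)=O(L^n)$.
\end{proof}

Semidefinite constraints do not improve the exponents. By
\eqref{eq:expansion}, the relation ``$I\triangle I'=\partial W$ for a
small $W$'' is an equivalence on the sets of at most $\gamma M$
variables. So the matrix $(\Lambda(\chi_I\chi_{I'}))$ on these sets is
a direct sum of positive semidefinite blocks of rank one. Let $m$ be
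the function of a pattern of order $t$, and let $F$ be a linear
combination of such functions. After composing with $Z(\cdot)$, the
product $mF$ has degree $O(t)$. For small $c_2$ it follows that
$\Lambda(mF^2)=\Lambda((mF)^2)\ge0$. Hence Theorem~\ref{thm:sharp}
remains true if all functions $mF^2$ are added to the generators of
$\Kcal_t$.

\section{The hierarchy for the sphere and for Euclidean space}
\label{sec:sphere}

Take a regular $k$-simplex of circumradius $1$ and the unit balls
around its vertices. Let $\tau_k$ be the total volume of their
intersections with the simplex, divided by the volume of the simplex.
Coxeter, Few, and Rogers \cite{CFR} proved $\theta_k\ge\tau_k$ and
$\tau_k\sim e^{-3/2}k$.

\begin{theorem}\label{thm:euclid}
  Let $n\ge2$. There is a constant $C_n$ such that for all $t\ge2$,
  \[
    \bigl(1-C_nt^{-1/(n-1)}\bigr)\theta_n\le\theta_{n,t}\le\min\{\theta_n,\,t-1\}.
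  \]
  Moreover, for $1\le k\le n$,
  \begin{equation}\label{eq:section-bound}
    \theta_{n,k+2}\ge\tau_k\,\frac{(1+2/k)^{k/2}}{(1+2/n)^{n/2}}.
  \end{equation}
\end{theorem}

For $k=n$ we get $\theta_{n,n+2}\ge\tau_n$, and in particular
$\theta_{2,4}=\theta_2=2\pi/\sqrt{27}$. The denominator in
\eqref{eq:section-bound} is less than $e$. Hence $\theta_{n,t}\ge ct$
for $2\le t\le n+2$, with an absolute constant $c>0$. Since
$\tau_3>1.43$, we also get $\theta_{n,5}>1.13$ for all $n\ge2$.

The first statement of the theorem follows from \eqref{eq:theta} and
Theorems~\ref{thm:basic} and~\ref{thm:main}. For the second we
triangulate a random $k$-dimensional section of the covering.

\medskip

Let $X=S^n$ and $r<\pi/2$. Let $E\subseteq\R^{n+1}$ be a subspace of
dimension $k+1$, let $p$ be the orthogonal projection onto $E$, and put
$\Sigma=E\cap S^n$. A \emph{basis} is a set $\sigma$ of $k+1$ points
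whose projections are linearly independent. These projections span an
affine hyperplane
\[
  H_\sigma=\{w\in E:\langle w,z_\sigma\rangle=h_\sigma\},
  \qquad z_\sigma\in\Sigma,\quad h_\sigma>0.
\]
Write $\cone\sigma$ for the cone generated by $p(\sigma)$. Let
$W(\sigma,y)$ be its tangent cone at $p(y)$, which is empty if
$p(y)\notin\cone\sigma$. For $y\in\sigma$ we have
$W(\sigma,y)=\R p(y)+\cone\sigma$. Given a continuous function
$\varphi\ge0$ with $\varphi(0)>0$, put
\[
  \psi(\sigma,y)=\int_{\Sigma\cap W(\sigma,y)}\varphi(|x-y|^2)\,dx,
  \qquad
  \overline\varphi=\int_{S^n}\varphi(|x-y|^2)\,d\omega(x).
\]

An inequality for single simplices gives a certificate of order $k+2$.

\begin{lemma}\label{lem:simplices}
  Suppose that for every $E$ and every basis $\sigma\subseteq S^n$ with
  $h_\sigma\ge\cos r$,
  \[
    \sum_{y\in\sigma}\psi(\sigma,y)\ge\kappa\vol(\Sigma\cap\cone\sigma).
  \]
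  Then $\void_{k+2}(S^n,r)\ge\kappa/\overline\varphi$.
\end{lemma}

\begin{proof}
  Fix $E$. Let $D\subseteq E$ be the vertex set of a simplex with the
  origin in its interior and with all vertices of norm less than
  $\cos r$. We now allow bases in $X\cup D$.

  To avoid degeneracies we perturb lexicographically. Extend $<$ to
  $X\cup D$ and replace $p(y)$ by $p(y)/(1+\epsilon_y)$. Here the
  $\epsilon_y$ are positive infinitesimals with
  $\epsilon_y\gg\epsilon_{y'}$ for $y<y'$; on any finite set, small
  real numbers have the same effect. A point $y\notin\sigma$ with
  $p(y)=\sum_{u\in\sigma}\lambda_up(u)$ \emph{conflicts} with $\sigma$
  if
  \[
    \sum_{u\in\sigma}\lambda_u(1+\epsilon_u)>1+\epsilon_y.
  \]
  This says that the perturbed $y$ lies beyond the hyperplane through
  the perturbed $\sigma$, and equality never occurs. So for finite
  $Z\subseteq X$, the facets of the convex hull of the perturbed set
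  $Z\cup D$ are the bases in $Z\cup D$ with which no point of $Z\cup D$
  conflicts. Their cones tile $E$.

  From now on $\sigma$ runs over the bases with no conflict in $D$. The
  set $U_\sigma$ of points of $X$ conflicting with $\sigma$ lies
  between the open and the closed cap with center $z_\sigma$ and radius
  $\arccos h_\sigma$, so it is a ball. The indicator that $\sigma$ is a
  facet is $m_\sigma=m_{\sigma\cap X,U_\sigma}$. This pattern is
  forbidden if $h_\sigma<\cos r$, and in particular if $\sigma$ meets
  $D$.

  For every $y$, the cones $W(\sigma,y)$ of the facets $\sigma$ also
  tile $E$. Hence, for all finite $Z$,
  \begin{align*}
    &\sum_{y\in Z}\int_\Sigma\varphi(|x-y|^2)\,dx-\kappa\vol\Sigma\\
    &\qquad=\sum_\sigma\Bigl(\sum_{y\in\sigma\cap X}\psi(\sigma,y)
      -\kappa\vol(\Sigma\cap\cone\sigma)\Bigr)m_\sigma(Z)\\
    &\qquad\quad+\sum_\sigma\ \sum_{y\in X\setminus(\sigma\cup U_\sigma)}
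      \psi(\sigma,y)\,m_{(\sigma\cap X)\cup\{y\},U_\sigma}(Z).
  \end{align*}
  By assumption this function lies in $\Kcal_{k+2}$. Its average over a
  uniformly random $E$ is $(\overline\varphi\,|Z|-\kappa)\vol\Sigma$.
\end{proof}

The simplex inequality we need is proved by the symmetrization of
\cite{CFR}, here with centers that may lie outside the flat.

\begin{lemma}\label{lem:jensen}
  Let $H$ be a $k$-dimensional affine subspace of a Euclidean space,
  and let $y_0,\dots,y_k$ be within distance $1$ of a point $o\in H$.
  Suppose that their orthogonal projections $p_0,\dots,p_k$ onto $H$
  span a $k$-simplex $T$. Let $C_i=p_i+\cone(T-p_i)$. Then for
  $\beta>1$,
  \[
    \sum_{i=0}^k\int_{C_i}\bigl(\beta-|w-y_i|^2\bigr)_+\,dw
    \ge(\beta-1)(1+2/k)^{k/2}\,\tau_k\vol T.
  \]
\end{lemma}

\begin{proof}
  For a permutation $\pi$ of $\{0,\dots,k\}$ and $s\in\R_{\ge0}^k$ put
  $w_\pi(s)=\sum_{j=1}^ks_j(p_{\pi(j)}-p_{\pi(0)})$. The map
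  $s\mapsto p_{\pi(0)}+w_\pi(s)$ parametrizes $C_{\pi(0)}$ with
  Jacobian $k!\vol T$. With $\E$ denoting the average over $\pi$, the
  left side equals
  \[
    (k+1)!\vol T\int_{\R_{\ge0}^k}
    \E\bigl(\beta-|w_\pi(s)|^2-|y_{\pi(0)}-p_{\pi(0)}|^2\bigr)_+\,ds.
  \]
  Now $|w_\pi(s)|^2$ is linear in the squared edge lengths of $T$. So
  $\E|w_\pi(s)|^2=aQ(s)$, where $Q(s)$ is the value for the regular
  simplex of circumradius $1$ and
  \[
    a=\frac1{(k+1)^2}\sum_{i<j}|p_i-p_j|^2
    \le\frac1{k+1}\sum_i|p_i-o|^2
    \le1-\E|y_{\pi(0)}-p_{\pi(0)}|^2.
  \]
  By convexity the integrand is at least $(\beta-1+a-aQ(s))_+$. The
  definition of $\tau_k$ and homogeneity give
  $(k+1)!\vol\{s\ge0:Q(s)\le u\}=\tau_ku^{k/2}$. So the left side is at
  least
  \[
    \tau_k\vol T\cdot\frac{(\beta-1+a)^{k/2+1}}{(k/2+1)\,a^{k/2}}.
  \]
  The minimum over $a>0$ is attained at $a=k(\beta-1)/2$, and it has
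  the stated value.
\end{proof}

\begin{proof}[Proof of \eqref{eq:section-bound}]
  Fix $n$ and $k$ and let $r\to0$. Take $\beta=1+2/n$ and
  $\varphi(s)=(\beta r^2-s)_+$. Then
  \[
    \overline\varphi=(1+o(1))\,\omega_rr^2\,\frac{\beta^{n/2+1}}{n/2+1}
    =(1+o(1))\,\omega_rr^2\,\frac2n\,(1+2/n)^{n/2}.
  \]
  Let $\sigma=\{y_0,\dots,y_k\}$ be a basis with $h_\sigma\ge\cos r$.
  Put $H=H_\sigma$ and $o=h_\sigma z_\sigma$. Then
  $|y_i-o|^2=1-h_\sigma^2\le r^2$. In the notation of
  Lemma~\ref{lem:jensen} we have $H\cap\cone\sigma=T$ and
  $H\cap W(\sigma,y_i)=C_i$.

  On the part of $H$ within distance $3r$ of $o$, radial projection
  onto $\Sigma$ moves points by $O(r^2)$ and has Jacobian $1+O(r^2)$.
  So, uniformly in $E$ and $\sigma$, we have
  $\vol(\Sigma\cap\cone\sigma)=(1+O(r^2))\vol T$ and
  \[
    \psi(\sigma,y_i)\ge(1-O(r^2))\int_{C_i}\bigl(\beta'r^2-|w-y_i|^2\bigr)_+\,dw,
    \qquad\beta'=\beta-O(r).
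  \]
  By Lemma~\ref{lem:jensen}, scaled by $r$, the hypothesis of
  Lemma~\ref{lem:simplices} holds with
  \[
    \kappa=(1-o(1))\,r^2\,\frac2n\,(1+2/k)^{k/2}\,\tau_k.
  \]
  Dividing by $\overline\varphi$ gives \eqref{eq:section-bound}.
\end{proof}

Lemma~\ref{lem:simplices} also gives sharp bounds for fixed radii. Take
$n=k=2$ and $\varphi=1$. Then $\psi(\sigma,y)$ is twice the angle of
the spherical triangle $\sigma$ at $y$, so these numbers add up to
$2\pi$ plus twice the area. Among the triangles of circumradius at most
$r<\pi/2$, the regular one of circumradius $r$ has the largest area
$\Delta(r)$; see \cite{Fejes-Toth}. Hence
\[
  \void_4(S^2,r)\ge2+\frac{2\pi}{\Delta(r)},
\]
which is the bound of L.~Fejes T\'oth. So the fourth step is exact at
the covering radii of the regular tetrahedron, octahedron, and
icosahedron.

\end{document}
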